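# The memory cost of focusing on the worst-performing class

Claude

*Autonomous unpublished manuscript*

## Abstract

Class focused online learning (CFOL) steers adversarial training toward weak classes by storing one real weight for each of the $k$ classes. If the model makes at most $C$ mistakes on every training sequence, its worst-class training error, with class errors averaged over $T$ iterations, is at most $6C/T+o(1)$ with high probability. We determine how far the constant 6 and the stored state can be reduced. For class samplers that observe only the zero-one loss and keep $S$ bits between iterations, the best constant valid for all such models is

$$1+\Theta\!\left(\frac{1}{2^{(S+1)/(k-1)}-1}\right),\qquad k\ge2,\ S\ge0 .$$

For two classes it is exactly $1+2^{-S}$. A simple urn scheme attains these bounds. For $C\ge k\log k$, reaching error below $\varepsilon\le1/2$ takes $\Theta\big(\frac C\varepsilon(1+\frac k{S+1})\big)$ iterations in the worst case. When memory is scarce, this slowdown already occurs for an adversarially trained Perceptron with clipped weights on a synthetic dataset.

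## 1 Introduction

Adversarial training (Madry et al., 2018) can leave some classes far less robust than others. Pethick et al. (2023) address this with CFOL, in which the bandit algorithm Exp3 decides which class to train on next. For a model with mistake bound $C$, their analysis replaces an iteration count that is multiplicative in $C$ and the number of classes $k$ by one that is additive. The leading term of their error bound is $6C/T$.

CFOL is attractive because it asks little of the training pipeline. Its sampler sees one loss value per iteration and stores $k$ numbers, whereas its predecessor FOL (Shalev-Shwartz & Wexler, 2016) stores a number for every example. Uniform sampling stores nothing and can be $k$ times slower.

This suggests two ways to improve CFOL. One is to shrink the state further, which matters when there are very many classes. The other is to lower the constant 6, which matters because robust errors are large and the bound is vacuous once $C/T\ge1/6$. We show that the two goals conflict, and we find the tradeoff between them.

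Our results concern the training error of mistake-bounded models, and samplers that observe only the zero-one loss and keep $S$ bits.

- **An urn sampler.** With $m$ tokens it achieves the leading constant $(m+k)/(m+1)$, which is optimal for its amount of uniform exploration. At CFOL's exploration level it uses $2k-2$ bits and lowers the constant from 6 to $2k/(k+1)$ (Theorem 1).
- **A matching lower bound.** We determine the excess of the best constant over 1, up to universal factors, for all $k$ and $S$. For $k=2$ the urn is exactly optimal (Theorem 2). A weaker exponential bound persists when the error is close to $1/2$ (Theorem 3).
- **A concrete hard instance.** For $k,C\gtrsim S+1$, we construct a dataset on which an adversarially trained, clipped Perceptron needs $\Omega(Ck/((S+1)\varepsilon))$ iterations. Checkpoint selection, majority voting and weight averaging do not help (Theorem 4). This settles the iteration complexity for $C\ge k\log k$ and $\varepsilon\le 1/2$ with no logarithmic gap (Corollary 1).

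## 2 Related work

**Worst-class and worst-group learning.** Tian et al. (2021) document the uneven robustness of classes. FOL and CFOL pair a mistake-bounded model with a variant of Exp3 (Auer et al., 2002). Adaptive sampling over groups is also central to multi-distribution learning (Blum et al., 2017; Haghtalab et al., 2022). That literature has lower bounds for proper outputs (Zhang et al., 2024) and for few rounds of adaptivity (Haghtalab et al., 2025). Our samplers may adapt at every iteration and the output may be an ensemble, so those bounds do not capture the cost studied here.

**Online learning with bounded memory.** Finite-memory bandits go back at least to Cover & Hellman (1970). Against an oblivious adversary, sublinear bandit regret is possible with polylogarithmic memory (Xu & Zhao, 2021; Braverman et al., 2026; Brukhim et al., 2026). These guarantees do not cover class sampling, because a model reacts to the classes it is trained on.

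The closest lower bounds concern $k$ experts with full feedback. Peng & Zhang (2023) show by counting that regret $O(\alpha T)$ needs $\Omega(\min\{\alpha^{-1}\log k,k\})$ space if the adversary sees the player's current mixed strategy. Peng & Rubinstein (2023) obtain $\Omega(k)$ for sublinear regret in that model. When the adversary sees only past actions, they show that about $\sqrt k$ space is necessary and sufficient. None of these bounds exceeds order $k$. With bandit feedback and an adversary that sees only past actions, Theorem 3 gives the optimal order $k\log(1/\alpha)$ for small $\alpha$ and long horizons.

**Ideas we build on.** Our urn update is a birth-death step of the kind introduced by Moran (1958). Celis et al. (2017) relate finite-population dynamics to multiplicative weights. Enumerating the memory states at the start of a time window is the method of Borodin & Cook (1982). The hard models of Theorems 2 and 3 run online gradient ascent (Zinkevich, 2003). Theorem 4 uses a principle of Peng & Rubinstein (2023), which is to hide a set of rewarding actions and suppress those played recently. We show that adversarial training produces this behavior by itself.

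## 3 Problem formulation and preliminaries

**Notation.** There are $k\ge2$ classes, and $\mathcal N_y$ indexes the training examples of class $y$. We write $\Delta_k$ for the probability simplex, $\mathbf e_y$ for a basis vector, and $H_m=\sum_{j=1}^m1/j$, with $H_0=0$. Vector inequalities are coordinatewise, and $\log$ is the natural logarithm. Constants in $\Theta$, $O$ and $\Omega$ are universal.

For a classifier $h_\theta$ and a perturbation set $\mathcal B$, the robust loss and the class risk are

$$L_{y,i}(\theta)=\max_{x\in x_i+\mathcal B}\mathbb 1\{h_\theta(x)\ne y\},\qquad \widehat L_y(\theta)=\frac1{|\mathcal N_y|}\sum_{i\in\mathcal N_y}L_{y,i}(\theta).$$

A *learner* consists of a training set, a perturbation set, a family of classifiers, an initial point $\theta^1$ and a deterministic update rule. Round $t$ proceeds as in CFOL:

1. The sampler chooses a class $y^t$, and $i^t$ is drawn uniformly from $\mathcal N_{y^t}$.
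2. The sampler observes $\ell^t=L_{y^t,i^t}(\theta^t)$. The round is a *mistake* if $\ell^t=1$.
3. The learner receives the example and computes $\theta^{t+1}$.

**Assumption 1 (mistake bound).** For an integer $C\ge1$, every sequence of training examples satisfies $\sum_{t=1}^T\ell^t\le C$.

We study

$$\mathcal E_T=\max_{y\in[k]}\frac1T\sum_{t=1}^T\widehat L_y(\theta^t).$$

For $C\ge k\log k$, Pethick et al. (2023, Lemma 4) bound this by $6C/T+o(1)$ with high probability. Their Theorem 1 follows by subsampling the iterates.

**Definition 1.** For an integer $S\ge0$, an *$S$-bit sampler* has a state $\sigma^t\in\{0,1\}^S$ and follows

$$\sigma^1=g_0(\omega),\qquad y^t=f_t(\sigma^t,\omega),\qquad \sigma^{t+1}=g_t(\sigma^t,\ell^t,\omega).$$

Here $\omega$ is a random seed of unlimited length, independent of the learner and of the example draws. The measurable maps $f_t,g_t$ may depend on $k,C,T$ and on the desired accuracy and confidence.

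The sampler thus has a free clock, unlimited computation, and random bits that it can reread and that the learner cannot see. The model's parameters do not count toward $S$, and the sampler cannot inspect them.

**Definition 2.** A constant $\rho>0$ is *attainable with $S$ bits* if, for every $\delta\in(0,1)$, there is a sequence $\eta_T\to0$ with the following property. For all $C$ and $T$, some $S$-bit sampler satisfies

$$\mathbb P\big(\mathcal E_T\le\rho\,C/T+\eta_T\big)\ge1-\delta$$

on every learner obeying Assumption 1. The infimum of the attainable constants is $\rho^\star(k,S)$.

## 4 Method

We replace the weights of Exp3 with an urn of $m\ge0$ tokens, each labeled by a class. Let $a_y$ be the number of tokens labeled $y$. The initial labels are arbitrary.

> **Algorithm 1: Urn sampler.** In each round:
>
> 1. Draw $y^t$ with probabilities $p_y=(a_y+1)/(m+k)$.
> 2. Observe $\ell^t$ on a uniform example of that class, and pass the example to the learner.
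> 3. If $\ell^t=1$, add a token labeled $y^t$. Then discard one of the $m+1$ tokens uniformly at random.

Only the counts are stored, so there are $\binom{m+k-1}{k-1}$ states. As in CFOL, the sampling distribution mixes the uniform distribution with a learned one. The uniform part has weight $\gamma=k/(m+k)$, so CFOL's choice $\gamma=1/2$ corresponds to $m=k$.

### 4.1 Grouped variant

To use fewer than $k$ bits efficiently, split the classes into $b$ nonempty groups of size at most $\lceil k/b\rceil$. Run Algorithm 1 on the groups, and choose a uniform class from the selected group. This variant has $\binom{m+b-1}{b-1}$ states. Taking $b=k$ recovers Algorithm 1.

### 4.2 Convergence rate

The analysis tracks the harmonic number $H_{a_y}$. Adding a token raises it by $1/(a_y+1)$, which cancels the dependence of $p_y$ on $a_y$. Discarding a random token lowers it by at most $1/(m+1)$ in expectation. A class can therefore accumulate risk only as fast as the learner spends mistakes.

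**Theorem 1.** *Let Assumption 1 hold, and let $m\ge0$, $1\le b\le k$, $\lambda\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the grouped urn sampler satisfies*

$$\mathcal E_T\le\Big\lceil\frac kb\Big\rceil\left[e^{\lambda}\,\frac{m+b}{m+1}\,\frac CT+\frac{m+b}{T}\Big(2H_m+\frac{4\log(2b/\delta)}{\lambda}\Big)\right].$$

*In particular, the constant $\lceil k/b\rceil(m+b)/(m+1)$ is attainable with $S$ bits whenever $\binom{m+b-1}{b-1}\le2^S$.*

Appendix A gives the proof. For $m=b=k$ there are $\binom{2k-1}{k-1}\le2^{2k-2}$ states, and the constant is $2k/(k+1)$.

**Remark 1.** The constant $(m+k)/(m+1)$ is optimal for the mixing level $\gamma=k/(m+k)$, even with unlimited memory. If every class has conditional probability at least $\gamma/k$, then none has more than $\pi=(m+1)/(m+k)$ (Pethick et al., 2023, Lemma 5). Take a learner that is wrong exactly on class 1 until it has made $C=\lfloor\pi T+T^{2/3}\rfloor+1$ mistakes. By Chebyshev's inequality for martingales, this budget is not exhausted with probability $1-o(1)$. Then $\mathcal E_T=1$, so the constant is at least $1/\pi$.

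## 5 Lower bounds

Write $s=S/(k-1)$, which is roughly the number of bits per class.

### 5.1 The leading constant

**Theorem 2.** *For all $k\ge2$ and $S\ge0$,*

$$\max\Big\{1+2^{-s},\ \frac{k}{2(S+1)}\Big\}\ \le\ \rho^\star(k,S)\ \le\ \max\Big\{2,\ \frac{8k}{S+1}\Big\}.$$

*If $s\ge2$, then also $\rho^\star(k,S)\le1+e/(2^s-e)$. Consequently,*

$$\rho^\star(k,S)-1=\Theta\!\left(\frac1{2^{(S+1)/(k-1)}-1}\right).$$

*For two classes, $\rho^\star(2,S)=1+2^{-S}$.*

For $\alpha\le1$, the constant $1+\alpha$ therefore costs $(k-1)\big(\log_2(1/\alpha)+O(1)\big)$ bits. Any constant independent of $k$, including CFOL's 6, requires $S+1=\Omega(k)$.

The lower bound, proved in Appendix B, turns a sampler into a covering of the simplex. The learner hides a distribution $\mu$ over classes and moves its errors to classes that are undersampled relative to $\mu$. Errors are kept rare, so most time windows give the sampler no new information. In such a window the sampler can produce only $2^S$ frequency vectors $p$. Attaining $\rho$ requires the sets $\{\mu\le\rho p\}$ to cover essentially the whole simplex, and each has relative volume at most $(\rho-1)^{k-1}$.

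### 5.2 Errors close to one half

That construction has a small ratio $C/T$, whereas robust errors in practice can be near $1/2$. The next result covers this regime.

It also applies to $k$-armed bandits. There, an adaptive adversary chooses mean rewards $v^t\in[0,1]^k$ from the past actions, and the player receives a Bernoulli reward with mean $v^t_{y^t}$. The pseudo-regret is $\max_y\mathbb E\sum_t(v^t_y-v^t_{y^t})$.

**Theorem 3.** *Fix an $S$-bit sampler and put $\alpha=2^{-28}4^{-s}$.*

*(a) If $T\ge4k/\alpha^2$, there is a learner with mistake bound $C=\lfloor(\frac12-\alpha)T\rfloor$ for which the following holds with probability at least $1/2$. Every probability vector $(\pi_t)_{t\le T}$ satisfies $\max_y\sum_t\pi_t\widehat L_y(\theta^t)\ge1/2$.*

*(b) If $T\ge k/\alpha$, some adaptive adversary forces pseudo-regret at least $\alpha T$.*

By (b), guaranteeing pseudo-regret at most $R$, where $R\ge k$, requires

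$$S\ge\tfrac{k-1}{2}\big(\log_2(T/R)-28\big).$$

Indeed, otherwise $\alpha T>R\ge k$. Conversely, Algorithm 1 has pseudo-regret at most $\frac{k-1}{m+1}T+(m+k)H_m$ (Appendix A). For $\alpha_0$ below a universal constant and $T$ sufficiently large, pseudo-regret $\alpha_0T$ thus takes $\Theta(k\log(1/\alpha_0))$ bits.

### 5.3 Adversarial training of a linear model

The learners above are designed to defeat the sampler. We next show that a standard update rule suffers the same slowdown when memory is scarce.

In this instance the classes come in pairs. A fixed rule identifies the pair, and a shared linear classifier separates its two classes. The classifier is trained by Perceptron updates on exact $\ell_\infty$ attacks, with weights clipped to a box.

**Theorem 4.** *Let $k\ge18(S+1)$, $C\ge64(S+1)$, $\varepsilon\in(0,1/2]$ and*

$$T\le2^{-14}\,\frac{Ck}{(S+1)\,\varepsilon}.$$

*For every $S$-bit sampler there is a training set on which the clipped Perceptron of Appendix C has the following properties.*

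1. *It satisfies Assumption 1, and every checkpoint has zero clean training error.*
2. *With probability at least $1/2$, every probability vector $(\pi_t)_{t\le T+1}$ satisfies $\max_y\sum_t\pi_t\widehat L_y(\theta^t)\ge\varepsilon$. On the same event, the $\pi$-weighted majority vote and the averaged model $\sum_t\pi_t\theta^t$ both have worst-class robust risk at least $\varepsilon$.*

Each pair has a private feature that is learned in one step. All pairs also share a robust feature that takes order $C$ updates to learn. The attack erodes the private weights, so a repaired class stays correct only briefly. To keep producing updates, the sampler must cycle through more hard classes than it can remember.

For $\varepsilon=1/2$, each class in the construction has one example. The bound then applies to example-level samplers such as FOL, with $k$ equal to the size of the training set.

**Corollary 1.** *Let $k\ge2$, $S\ge0$, $C\ge k\log k$ and $\varepsilon\in(0,1/2]$. Let $T^\star$ be the least $T$ for which some $S$-bit sampler achieves $\mathbb P(\mathcal E_T<\varepsilon)\ge2/3$ on every learner obeying Assumption 1. Then*

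$$T^\star=\Theta\!\left(\frac C\varepsilon\Big(1+\frac k{S+1}\Big)\right).$$

## 6 Conclusion

Under a mistake bound, two bits per class suffice to improve CFOL's guarantee. Below that level, the worst-case number of iterations grows in inverse proportion to the memory. Above it, each extra bit per class roughly halves the excess of the leading constant over 1.

Two questions remain open. We have not determined $\rho^\star$ exactly for $k\ge3$. At errors near $1/2$, we only locate the excess between orders $4^{-s}$ and $2^{-s}$. Our lower bounds are worst-case statements, and they do not cover methods that inspect the model or change its update rule.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- A. Blum, N. Haghtalab, A. Procaccia, M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.
- A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 1982.
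- V. Braverman, S. Garg, C. Wang, D. Woodruff, S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533, 2026.
- N. Brukhim, N. Cesa-Bianchi, C. Ciliberto. Lookahead identification in adversarial bandits: accuracy and memory bounds. arXiv:2603.00803, 2026.
- L. E. Celis, P. Krafft, N. Vishnoi. A distributed learning dynamics in social groups. *PODC*, 2017.
- T. Cover, M. Hellman. The two-armed-bandit problem with time-invariant finite memory. *IEEE Trans. Inf. Theory*, 1970.
- N. Haghtalab, M. Jordan, E. Zhao. On-demand sampling: learning optimally from multiple distributions. *NeurIPS*, 2022.
- N. Haghtalab, O. Montasser, M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- P. Moran. Random processes in genetics. *Proc. Cambridge Philos. Soc.*, 1958.
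- B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.
- B. Peng, F. Zhang. Online prediction in sub-linear space. *SODA*, 2023.
- T. Pethick, G. Chrysos, V. Cevher. Revisiting adversarial training for the worst-performing class. *TMLR*, 2023.
- S. Shalev-Shwartz, Y. Wexler. Minimizing the maximal loss: how and why. *ICML*, 2016.
- Q. Tian, K. Kuang, K. Jiang, F. Wu, Y. Wang. Analysis and applications of class-wise robustness in adversarial training. *KDD*, 2021.
- X. Xu, Q. Zhao. Memory-constrained no-regret learning in adversarial multi-armed bandits. *IEEE Trans. Signal Process.*, 2021.
- Z. Zhang, W. Zhan, Y. Chen, S. Du, J. Lee. Optimal multi-distribution learning. *COLT*, 2024.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Convergence analysis

### A.1 A standard concentration inequality

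**Lemma 1.** *Let $Z_t\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, and put $\bar Z_t=\mathbb E[Z_t\mid\mathcal F_{t-1}]$. For each fixed $x\in\mathbb R$, with probability at least $1-\delta'$,*

$$x\sum_{t\le T}Z_t\le(e^x-1)\sum_{t\le T}\bar Z_t+\log(1/\delta').$$

*Proof.* Convexity gives $\mathbb E[e^{xZ_t}\mid\mathcal F_{t-1}]\le1+(e^x-1)\bar Z_t\le\exp((e^x-1)\bar Z_t)$. Hence $\exp\big(x\sum Z_t-(e^x-1)\sum\bar Z_t\big)$ has expectation at most 1. Apply Markov's inequality. ∎

### A.2 Proof of Theorem 1

First let $b=k$, and fix a class $y$. In round $t$, let $A_t$ be the increase of $H_{a_y}$ caused by adding a token, and let $D_t$ be the decrease caused by discarding one. Both lie in $[0,1]$, and both vanish if $\ell^t=0$. Between rounds $H_{a_y}\in[0,H_m]$, so

$$\sum_tA_t\le H_m+\sum_tD_t.\tag{1}$$

Conditionally on the rounds before $t$,

$$\bar A_t=\frac{a_y+1}{m+k}\cdot\widehat L_y(\theta^t)\cdot\frac1{a_y+1}=\frac{\widehat L_y(\theta^t)}{m+k}.\tag{2}$$

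For $D_t$, condition on everything that precedes the discard in round $t$. If $\ell^t=1$ and the urn then holds $a'\ge1$ tokens labeled $y$, we have $D_t=1/a'$ with probability $a'/(m+1)$. In every other case $D_t=0$. Therefore

$$\bar D_t\le\frac{\ell^t}{m+1},\qquad\sum_t\bar D_t\le\frac C{m+1}.\tag{3}$$

Put $\Lambda=\log(2k/\delta)$. Apply Lemma 1 to $A_t$ with $x=-\lambda$ and to $D_t$ with $x=\lambda$, each in its own filtration. With probability at least $1-\delta/k$,

$$\frac{1-e^{-\lambda}}{m+k}\sum_t\widehat L_y(\theta^t)\le\lambda\sum_tA_t+\Lambda\le\lambda H_m+(e^\lambda-1)\frac C{m+1}+2\Lambda.$$

Now use $(e^\lambda-1)/(1-e^{-\lambda})=e^\lambda$ and $1-e^{-\lambda}\ge\lambda/2$, and take a union bound over $y$.

For general $b$, apply the same argument to the groups, where the risk of a group is the mean of its class risks. A class has at most $\lceil k/b\rceil$ times the risk of its group, which proves the bound.

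For attainability, take $\lambda=T^{-1/2}$. When $C\le T$, the remainder tends to zero uniformly in $C$. When $C>T$, the claim follows from $\mathcal E_T\le1$. ∎

Equations (1), (2) and the first part of (3) also hold in the bandit setting, with $v^t_y$ in place of $\widehat L_y(\theta^t)$. Taking expectations gives

$$\mathbb E\sum_tv^t_y\le\frac{m+k}{m+1}\,\mathbb E\sum_t\ell^t+(m+k)H_m .$$

Since $\sum_t\ell^t\le T$, this yields the pseudo-regret bound stated in Section 5.2.

## B Proofs of Theorems 2 and 3

### B.1 Preliminaries

A *schedule* is a deterministic rule that maps the past classes $y^1,\dots,y^{t-1}$ to a vector $v^t\in[0,1]^k$. In the *ideal run*, the sampler receives $\ell^t\sim\mathrm{Bernoulli}(v^t_{y^t})$ for all $T$ rounds. Define

$$M_t=\sum_{j\le t}\ell^j,\qquad Y_t=\sum_{j\le t}v^j_{y^j}.$$

Then $M_t-Y_t$ is a martingale whose variance at time $T$ is at most $T/4$.

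**Lemma 2.** *For every schedule and all $C,T$, there is a learner with mistake bound $C$ whose run can be coupled with the ideal run as follows. With probability at least $1-1/T$, the runs agree and $\widehat L(\theta^t)\ge v^t$ in every round with $M_{t-1}<C$.*

*Proof.* Give each class $T^2$ examples, placed so that their perturbation sets are disjoint. The parameter records the past classes and the number of mistakes. While that number is below $C$, the classifier mislabels the perturbation sets of the first $\lceil T^2v^t_y\rceil$ examples of each class $y$, and it labels the others correctly. Afterwards it labels all of them correctly. Assumption 1 holds by construction.

Draw independent $U^t$ uniformly from $(0,1]$. Use example $\lceil T^2U^t\rceil$ in the real run and the feedback $\mathbb 1\{U^t\le v^t_{y^t}\}$ in the ideal run. As long as the runs agree and the budget remains, their next feedback differs with probability at most $T^{-2}$. A union bound finishes the proof. ∎

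**Lemma 3 (online gradient ascent; Zinkevich, 2003).** *Let $\mathcal K\subset\mathbb R^k$ be nonempty, compact and convex, with diameter at most $D$. Let $\|z^t\|_2\le G$, and set $v^{t+1}=\mathrm{proj}_{\mathcal K}(v^t+\eta z^t)$ with $v^1\in\mathcal K$ and $\eta=D/(G\sqrt W)$. For all $w\le W$ and $v\in\mathcal K$,*

$$\sum_{t\le w}\langle v^t,z^t\rangle\ge\sum_{t\le w}\langle v,z^t\rangle-DG\sqrt W.$$

*Proof.* Sum the inequalities $2\eta\langle v-v^t,z^t\rangle\le\|v^t-v\|_2^2-\|v^{t+1}-v\|_2^2+\eta^2G^2$. ∎

Both constructions divide time into windows of $W$ rounds and restart this algorithm in each window. We write $\hat p\in\Delta_k$ for the empirical distribution of the classes chosen in a window.

### B.2 A covering bound

**Lemma 4.** *Let $\rho',\xi>0$, and let $\Pi$ be a distribution on $\Delta_k$ such that*

$$2^S\sup_{p\in\Delta_k}\ \mathbb P_{\mu\sim\Pi}\big(\mu\le\rho'p+\xi\mathbf 1\big)<1.$$

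*Then $\rho^\star(k,S)\ge\rho'$.*

*Proof.* Write the left side as $1-3\beta$, where $\beta>0$. Fix $0<\rho<\rho'$, and choose $W$ so large that

$$\zeta:=(1+\rho')\sqrt{k/W}\le\frac{\beta\xi}{4}\Big(1-\frac\rho{\rho'}\Big).$$

Put $\kappa=\beta/W$ and $c=\kappa\beta\xi/2$. Let $T$ be a large multiple of $W$, and let $C=\lfloor cT/\rho'\rfloor$. Fix any $S$-bit sampler for these parameters.

*The schedule.* Draw $\mu\sim\Pi$ independently of $\omega$. In each window, use Lemma 3 with

$$\mathcal K=[0,\kappa]^k,\qquad z^t=\mu-\rho'\mathbf e_{y^t}.$$

We may take $D=\kappa\sqrt k$ and $G=1+\rho'$, so $DG\sqrt W=\kappa\zeta W$. In the ideal run, let $X_t=\sum_{j\le t}\langle\mu,v^j\rangle$. Comparing with $v=0$ in every window gives

$$X_t-\rho'Y_t\ge-\kappa\zeta T\qquad\text{for all }t\le T.\tag{4}$$

Call a window *missed* if $\mu_y>\rho'\hat p_y+\xi$ for some $y$, and let $F$ be the fraction of missed windows. In a missed window we can compare with $\kappa\mathbf e_y$ instead. Thus

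$$X_T-\rho'Y_T\ge\kappa(\xi F-\zeta)T.\tag{5}$$

*Missed windows are frequent.* A given window contains a mistake with probability at most $\kappa W=\beta$. If it contains none, then $\hat p$ is determined by $\omega$ and the state at the start of the window. It therefore belongs to a list of at most $2^S$ vectors that depends only on $\omega$ and the position of the window.

This list is independent of $\mu$. By the hypothesis and a union bound, the window is missed with probability at least $1-\beta-(1-3\beta)=2\beta$. Hence $\mathbb EF\ge2\beta$, and $F\le1$ gives $\mathbb P(F\ge\beta)\ge\beta$.

*Imposing the mistake bound.* Take the learner from Lemma 2. By the maximal inequality for square-integrable martingales, $\max_t|M_t-Y_t|\le T^{2/3}$ with probability at least $1-T^{-1/3}$. This event, the coupling event and $F\ge\beta$ hold together with probability at least $\beta-o(1)$. Suppose that they do.

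Let $t^*$ be the round of the $C$-th mistake, or $T$ if there is none. A maximum over classes is at least the $\mu$-average, so $T\mathcal E_T\ge X_{t^*}$. There are two cases.

- If there is no $C$-th mistake, (5) gives $X_{t^*}\ge\kappa(\xi\beta-\zeta)T\ge cT$.
- Otherwise, (4) gives $X_{t^*}\ge\rho'(C-T^{2/3})-\kappa\zeta T=(c-\kappa\zeta)T-o(T)$.

We have $\kappa\zeta\le\frac c2(1-\rho/\rho')$ and $\rho C/T\le c\rho/\rho'$. In both cases, therefore,

$$\mathcal E_T-\rho\,\frac CT\ge\frac c2\Big(1-\frac\rho{\rho'}\Big)-o(1).$$

The $o(1)$ terms do not depend on the sampler. For large $T$, averaging provides a fixed $\mu$, and hence a deterministic learner, for which this holds with probability greater than $\beta/2$. So $\rho$ fails Definition 2 at $\delta=\beta/2$. ∎

### B.3 Proof of Theorem 2

*First lower bound.* Let $\Pi$ be uniform on $\Delta_k$, and let $1<\rho'<1+2^{-s}$. For $p\in\Delta_k$, put $x=\rho'p+\xi\mathbf 1$. The set $\{\mu\in\Delta_k:\mu\le x\}$ is contained in

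$$x-(\rho'-1+k\xi)\,\Delta_k.$$

Its relative volume is at most $(\rho'-1+k\xi)^{k-1}$, which is less than $2^{-S}$ for small $\xi$. Lemma 4 gives $\rho^\star\ge1+2^{-s}$.

*Second lower bound.* Put $d=S+1$. If $d>k$, the claim follows from the first bound. Otherwise let $\mu$ be uniform on a uniformly random $d$-subset of $[k]$, and take $\rho'<k/(2d)$ and $\xi<1/d$.

At most $\rho'd/(1-d\xi)$ coordinates satisfy $\rho'p_y+\xi\ge1/d$. The random subset lies among them with probability at most

$$\Big(\frac{\rho'd}{k(1-d\xi)}\Big)^d.$$

For small $\xi$ this is at most $2^{-d}<2^{-S}$. Lemma 4 gives $\rho^\star\ge k/(2d)$.

*Upper bounds.* We apply Theorem 1 three times.

- Take $b=\min\{k,\lfloor S/2\rfloor+1\}$ and $m=b-1$. There are $\binom{2m}m\le2^S$ states, and the constant is at most $2\lceil k/b\rceil$. This equals 2 if $b=k$. Otherwise it is at most $4k/b\le8k/(S+1)$.
- For $s\ge2$, take $b=k$ and $m=\lfloor(k-1)(2^s/e-1)\rfloor$. There are at most $\big(e\frac{m+k-1}{k-1}\big)^{k-1}\le2^S$ states. The constant is $1+\frac{k-1}{m+1}\le1+\frac e{2^s-e}$.
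- For $k=2$, take $b=2$ and $m=2^S-1$. There are $2^S$ states, and the constant is $1+2^{-S}$.

*The combined formula.* Put $u=(S+1)/(k-1)$, so that $s\le u\le s+1$. If $u\ge3$, then $s\ge2$ and $2^{-s}\le\rho^\star-1\le9\cdot2^{-s}$, while $1/(2^u-1)=\Theta(2^{-s})$. If $u<3$, then $1/(2^u-1)=\Theta(1/u)$, and

$$\frac1{32u}\le\max\Big\{\frac18,\ \frac1{2u}-1\Big\}\le\rho^\star-1\le\frac{16}u.\qquad∎$$

### B.4 Proof of Theorem 3

Set

$$r=2^{-s-8},\qquad\kappa=r/80,\qquad W=\lceil512k/r^2\rceil.$$

Then $W\le513k/r^2\le k/\alpha\le T$. Since $k\le2(k-1)$, we also have $4\kappa^2W\le(k-1)\log2$.

*The schedule.* Draw $\mu$ uniformly from $\Delta_k$. In each complete window, use Lemma 3 with

$$\mathcal K=\Big\{v\in[\tfrac12-\kappa,\tfrac12+\kappa]^k:\langle\mu,v\rangle=\tfrac12\Big\},\qquad z^t=\mu-\mathbf e_{y^t}.$$

In the remaining rounds use $v^t=\frac12\mathbf 1$. The complete windows contain $T'\ge T/2$ rounds. Taking $D=2\kappa\sqrt k$ and $G=\sqrt2$ gives $DG\sqrt W\le\kappa Wr/8$.

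For a given window, let $x=\operatorname{sign}(\mu-\hat p)$ and

$$v=\tfrac12\mathbf 1+\tfrac\kappa2\big(x-\langle\mu,x\rangle\mathbf 1\big).$$

Then $v\in\mathcal K$ and $\langle v,\mu-\hat p\rangle=\frac\kappa2\|\mu-\hat p\|_1$. Let $F$ be the fraction of complete windows with $\|\mu-\hat p\|_1>r$. Since $\langle v^t,z^t\rangle=\frac12-v^t_{y^t}$, Lemma 3 gives

$$\frac T2-Y_T\ge\kappa T'\Big(\frac{rF}2-\frac r8\Big).\tag{6}$$

At $F=1/2$, the right side equals $r^2T'/640\ge2\alpha T$.

*One window reveals little about $\mu$.* Fix a complete window, and let $E$ be the event $\|\mu-\hat p\|_1\le r$. Let $P$ be the joint law of $\mu$, $\omega$ and the ideal run up to the end of this window. Let $Q$ be the law obtained by replacing the feedback in this window with independent fair coins.

In each round of the window, the likelihood ratio has conditional second moment $1+4(v^t_{y^t}-\frac12)^2$ under $Q$. Hence

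$$\mathbb E_Q\big[(dP/dQ)^2\big]\le(1+4\kappa^2)^W\le2^{k-1}.$$

Under $Q$, the seed and the coins are independent of $\mu$. Given them, $\hat p$ is one of at most $2^S$ vectors, one for each starting state.

For fixed $p$, project onto the first $k-1$ coordinates. The simplex has volume $1/(k-1)!$, and an $\ell_1$ ball of radius $r$ has volume $(2r)^{k-1}/(k-1)!$. It follows that $Q(E)\le2^S(2r)^{k-1}$. By Cauchy–Schwarz,

$$P(E)^2\le2^S(4r)^{k-1}=64^{-(k-1)}\le1/64.$$

Thus $\mathbb EF\ge7/8$, and Markov's inequality gives $\mathbb P(F\ge1/2)\ge3/4$.

*Part (b).* Taking expectations in (6) gives $T/2-\mathbb EY_T\ge2\alpha T$. The same inequality holds for some fixed $\mu$. For that $\mu$ we have $\max_y\mathbb E\sum_tv^t_y\ge T/2$, because $\langle\mu,v^t\rangle=1/2$ in every round.

*Part (a).* Chebyshev's inequality gives $\mathbb P(M_T-Y_T\ge\alpha T/2)\le1/(\alpha^2T)\le1/8$. Take the learner from Lemma 2. With probability at least $3/4-1/8-1/T\ge1/2$, the coupling succeeds and

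$$M_T<\big(\tfrac12-\tfrac32\alpha\big)T\le C.$$

On this event $\langle\mu,\widehat L(\theta^t)\rangle\ge1/2$ for all $t\le T$, and every weighted average inherits this inequality. Fixing $\mu$ by averaging completes the proof. ∎

## C The adversarially trained Perceptron

### C.1 Construction

Put $d=S+1$, $\tau=2d+1$ and $K=\lceil k/2\rceil$. The hypotheses of Theorem 4 give $3\tau\le9d\le K$ and $C\ge4\tau$. The classes are $(j,+)$ and $(j,-)$ for $j\in[K]$, with $(K,-)$ omitted if $k$ is odd.

**Data.** Inputs have private coordinates $0,1,\dots,K$ and $C$ shared coordinates. Let $\mathbf u$ be the indicator vector of the shared coordinates, and define

$$z_j^{\rm hard}=\tau\mathbf e_j+(1+\tau/C)\,\mathbf u,\qquad z_j^{\rm easy}=\tau\mathbf e_j+(1+\tau)\,\mathbf u.$$

Choose a set $J\subseteq[K]$ of size $3\tau$. Each class has $n=\lfloor2/(3\varepsilon)\rfloor\ge1$ examples, so $3\varepsilon/2\le1/n\le3\varepsilon$. The examples of class $(j,\pm)$ are copies of $\pm z_j^{\rm easy}$, except that the first is $\pm z_j^{\rm hard}$ when $j\in J$.

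**Model and attack.** The perturbation set is the unit $\ell_\infty$ ball, and

$$h_\theta(x)=\Big(\arg\max_{j\in[K]}|x_j|,\ \operatorname{sign}\langle\theta,x\rangle\Big).$$

We use $\operatorname{sign}(0)=0$, and an output that is not a class counts as an error. Since $\tau\ge3$, no attack changes the first component. An example $\pm z$ is therefore robustly correct exactly when its *margin* $\langle\theta,z\rangle-\|\theta\|_1$ is positive. An optimal attack moves it to $\pm(z-\operatorname{sign}\theta)$.

**Training.** Start from $\theta^1=\tau\mathbf e_0+(\tau/C)\mathbf u$. After a mistake on $\pm z$, update

$$\theta\leftarrow\operatorname{clip}_{[-\tau,\tau]}\big(\theta+z-\operatorname{sign}\theta\big).$$

In all other rounds, leave $\theta$ unchanged.

### C.2 Dynamics

The *index* of a mistake on class $(j,\pm)$ is $j$. We treat the initialization as mistake number 0, with index 0. The *age* of $j$ is the number of mistakes made since the last one with index $j$, or $\infty$ if there has been none.

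After $M$ mistakes, let $w_0,\dots,w_K$ be the private weights. Put $\Sigma=\sum_jw_j$ and $\psi=\tau^2(M+1)/C$.

**Lemma 5.** *The following hold on every training sequence.*

1. *We have $M\le C-1$. Each shared weight equals $\tau(M+1)/C$, and $w_j=(\tau-\mathrm{age}_j)_+$. All mistakes are on hard examples.*
2. *Any $d+1$ consecutive mistakes have distinct indices.*
3. *If $M+1\le C/8$, then $\Sigma\ge2\psi$.*

*Proof.* (1) We use induction on $M$. The formulas hold at initialization, so suppose they hold after $M$ mistakes. Finite ages are distinct, which gives

$$\Sigma\le\tau(\tau+1)/2=\tau(d+1)<\tau^2.$$

The margins are

$$\text{hard: }\ \tau w_j-\Sigma+\psi,\qquad\text{easy: }\ \tau w_j-\Sigma+\tau^2(M+1).\tag{7}$$

Easy margins are positive. If $M=C-1$, hard margins are positive too, and no further mistake occurs.

Otherwise, a mistake with index $j$ adds $\tau/C$ to each shared weight, which stays at most $\tau$. It sets $w_j$ to $\tau$ after clipping, and it lowers every other positive private weight by 1. The formulas are preserved.

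(2) If $\mathrm{age}_j\le d$, then $w_j\ge d+1$, so $\tau w_j\ge\Sigma$. By (7), the next mistake cannot have index $j$.

(3) By (2), the last $\min\{M+1,d+1\}$ mistakes have distinct indices. Each of these has weight at least $d+1\ge\tau/2$. Thus

$$\Sigma\ge\min\{\tau(M+1)/2,\ \tau^2/4\}.$$

The first term is at least $2\psi$ because $C\ge4\tau$. The second is at least $2\psi$ because $M+1\le C/8$. ∎

### C.3 The rate of mistakes

**Lemma 6.** *Let $J$ be a uniformly random subset of size $3\tau$, and put $q=3\tau/(Kn)$. For every $S$-bit sampler, the number $M$ of mistakes in $T$ rounds satisfies $\mathbb EM\le7qT+d$.*

*Proof.* Generate the positions of the sampled examples within their classes in advance, as independent uniform elements of $[n]$. Put $W=\lfloor d/(2eq)\rfloor$. Say that round $t$ *starts a burst* if it is a mistake and the rounds in $\{t+1,\dots,t+W\}\cap[T]$ contain at least $d$ more.

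Fix $t$ and $\omega$. Choose a state $\sigma$ and a $d$-subset $I$ of those later rounds. Simulate the sampler from state $\sigma$ at time $t$, with feedback 1 in the rounds $\{t\}\cup I$ and feedback 0 elsewhere. This specifies $d+1$ indices, one for each round in $\{t\}\cup I$, without reference to $J$ or the example positions.

Suppose that $t$ starts a burst. Let $\sigma$ be the true state, and let $I$ be the rounds of the next $d$ mistakes. The simulation then agrees with the true run through the last round of $I$. By Lemma 5, its $d+1$ indices are distinct and lie in $J$, and the corresponding example positions all equal 1.

For each fixed $(\sigma,I)$, these conditions hold with probability at most $q^{d+1}$. A union bound gives

$$\mathbb P(t\text{ starts a burst})\le2^S\binom Wdq^{d+1}\le q\,2^S\Big(\frac{eWq}d\Big)^d\le q.$$

In any $W+1$ consecutive rounds, every mistake except the last $d$ starts a burst. Since $W+1>d/(2eq)$,

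$$\mathbb EM\le qT+d\Big\lceil\frac T{W+1}\Big\rceil\le(1+2e)qT+d\le7qT+d.\qquad∎$$

### C.4 Proof of Theorem 4

Lemma 5 gives the mistake bound. All weights are nonnegative and the shared weights are positive, so $\langle\theta^t,z\rangle>0$ for every example $\pm z$. This proves the first claim.

We have $q\le54d\varepsilon/k$. The bounds on $T$ and $C$ give $7qT\le C/32$ and $d+1\le C/32$. By Lemma 6, $\mathbb E(M+1)\le C/16$. Hence, for some fixed $J$, we have $M+1\le C/8$ with probability at least $1/2$.

On this event, every checkpoint satisfies $\Sigma\ge2\psi>0$. At most $\tau$ of its private weights are positive. By (7), it has negative margin on $z_j^{\rm hard}$ for at least two thirds of the indices $j\in J$. Now fix any weights $\pi$.

*Average risk.* For some $j\in J$, checkpoints of total weight at least $2/3$ have negative margin on $z_j^{\rm hard}$. The averaged risk of class $(j,+)$ is at least $2/(3n)\ge\varepsilon$.

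*Majority vote.* For nonnegative $\theta$, the margin equals $\langle\theta,z-\mathbf 1\rangle$. The single attacked input $z_j^{\rm hard}-\mathbf 1$ therefore fools all those checkpoints. The vote has risk at least $1/n\ge\varepsilon$ on class $(j,+)$.

*Averaged model.* At each checkpoint, the mean of the hard margins over $j\in J$ is at most $\Sigma/3-\Sigma+\psi<0$. Margins are linear on the nonnegative orthant, so this mean is also negative at $\sum_t\pi_t\theta^t$. Some class again has risk at least $1/n\ge\varepsilon$. ∎

### C.5 Proof of Corollary 1

For the upper bound, use Theorem 1 with $b=\min\{k,\lfloor S/2\rfloor+1\}$, $m=b-1$, $\lambda=1$ and $\delta=1/3$. With probability at least $2/3$,

$$T\mathcal E_T=O\big(Ck/b+k\log(6k)\big)=O\Big(C\Big(1+\frac k{S+1}\Big)\Big),$$

where the last step uses $C\ge k\log k$.

For the lower bound, first give each class $\lfloor1/\varepsilon\rfloor$ examples. Let the learner be wrong exactly on the first example of each class until it has made $C$ mistakes, and correct everywhere afterwards. Each round is a mistake with probability at most $2\varepsilon$.

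If $T\le C/(4\varepsilon)$, Markov's inequality shows that fewer than $C$ mistakes occur with probability at least $1/2$. On that event $\mathcal E_T\ge\varepsilon$. Thus $T^\star>C/(4\varepsilon)$, which suffices when $S+1>k/100$.

When $S+1\le k/100$, we have $k\ge18(S+1)$ and $C\ge k\log2\ge64(S+1)$. Theorem 4 then gives $T^\star>2^{-14}Ck/((S+1)\varepsilon)$. ∎
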